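# ROLLOVER: Optimal Fixed Safety Rules for Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several safe reinforcement learning methods, including UniQ, dispense with Lagrange multiplier updates. They append a safety context to the state, freeze a rule that merges reward and cost, and solve one unconstrained problem. We determine how well this can work when the rule is chosen independently of the reward. Consider $m$ expected-cost constraints, a fixed horizon, and a fixed safety margin. With $K$ contexts per state, of which $K_0$ can be carried between episodes, the best worst-case error is $\Theta((K_0K)^{-1/m})$. If the learner has no control over the context beyond its physical actions, the best error is $\Theta(K_0^{-1/m})$. The constants do not depend on $m$. Thus cumulative-cost rules that reset after each episode cannot solve the constrained problem, while a rule that carries its cost balance forward can. The optimal number of contexts at error $\varepsilon$ is $\Theta(1/\varepsilon)^{m/2}$, the square root of the number used by budget discretization. Our rules return exactly feasible policies. The error covers both the policy and the optimal value. For penalty rules judged by the policy alone, the lower bounds on error lose one logarithmic factor.

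## 1 Introduction

Constrained reinforcement learning is usually solved by alternating between policy improvement and multiplier updates. UniQ (Anonymous, 2027) removes the second step. It estimates a safety rule from offline costs, conditions the learner on accumulated cost, and trains on the resulting fixed utility. Its analysis shows that freezing the rule removes one source of critic error, and explicitly leaves feasibility for the original problem open.

This raises a question about the whole approach. Can a rule that is frozen in advance make one unconstrained problem return a safe, near-optimal policy for every reward? If so, what must its context remember?

We show that two design choices determine the answer. The first is whether the context is *carried* between episodes or reset. The second is whether the rule is *passive*, updating the context automatically, or *active*, letting the learner distribute its budget among possible outcomes.

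**Table 1: Contexts per state that are necessary and sufficient for error $\varepsilon$ with $m$ constraints.** Constants depend only on the horizon and safety margin.

| | Context reset | Context carried |
|---|---|---|
| Passive | impossible for $\varepsilon<1/6$ (the class of UniQ) | $\Theta(1/\varepsilon)^{m}$ |
| Active | $\Theta(1/\varepsilon)^{m}$ (the class of budgeted MDPs) | $\Theta(1/\varepsilon)^{m/2}$ |

The contributions are:

- **Fixed rules that solve the constrained problem.** We construct two rules for which every nearly optimal unconstrained solution is exactly feasible and nearly optimal. The passive rule needs no transition model. The active rule halves the exponent of budget discretization (Theorem 1).
- **A matching lower bound.** The trade-off between carried and total contexts is optimal for every $m$. The bound allows arbitrary context updates, penalties, and auxiliary actions, all designed with full knowledge of the dynamics and costs (Theorem 2).
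- **A method for such lower bounds.** We show that any successful rule must implicitly track the remaining budget. A discrete maximum principle and the Blaschke–Santaló inequality then bound how precisely finitely many contexts can do so.

**Related Work.** Budgeted MDPs let the learner allocate budgets to successor states (Boutilier & Lu, 2016; Carrara et al., 2019). Discretizing those budgets gives order $\varepsilon^{-m}$ contexts (McMahan, 2025). Cumulative-cost contexts with fixed penalties appear in Sootla et al. (2022) and Jiang et al. (2023). The closest positive result is by Yu et al. (2026), who learn average-reward problems with one constraint using a persistent violation counter and a fixed penalty. We know of no earlier rule with exponent below $m$, and no matching lower bound. Appendix A gives further comparisons and credits the tools we use.

## 2 Problem Setup and Motivation

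**Constrained problem.** An environment has finite state and action sets, a transition kernel $P$, costs $c(s,a)\in[0,1]^m$, and a limit $\ell\in\mathbb R^m$. An episode begins at a state $s_0$ and ends on the next return to $s_0$. Write $\iota(s)=\mathbf 1\{s=s_0\}$. From every state and under every policy, the expected time until the next visit to $s_0$ is at most $H$. This covers finite horizons. It also covers discounting, viewed as termination with probability $1-\gamma$.

For a reward $r(s,a)\in[0,1]$, let $J_r(\pi)$ and $J_c(\pi)$ be expected episode totals, and set

$$\mathrm{OPT}(r)=\max\{J_r(\pi):J_c(\pi)\le \ell\}.$$

Vector inequalities are coordinatewise. We assume a safety margin $\sigma\in(0,H]$: some policy has $J_c\le \ell-\sigma\mathbf 1$. We use the standard facts that occupancy measures form a convex set and are realized by stationary randomized policies (Altman, 1999).

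**Fixed rules.** A rule assigns a finite set of contexts $u$ to each state $s$. At each augmented state $z=(s,u)$ it offers a finite, nonempty set of *moves*. A move $b$ specifies:

- a joint law of the action, next state, and next context $(a,s',u')$, under which $s'$ given $a$ has law $P(\cdot\mid s,a)$;
- a reward weight $\alpha(z,b)\in[0,1]$ and a penalty $p(z,b)\in\mathbb R$.

Its utility is

$$g_r(z,b)=\alpha(z,b)\,\mathbb E[r(s,a)\mid z,b]-p(z,b). \tag{1}$$

The rule may depend on $(P,c,\ell)$, but not on $r$. Some restriction of this kind is necessary, since otherwise the designer could solve the constrained problem and write its solution into the rule.

Let $K$ be the largest number of contexts at a state and $K_0\le K$ the number at $s_0$. The rule *resets* if $K_0=1$. It is *passive* if it has exactly one move for each physical action, and that move plays the action. It is a *penalty rule* if $\alpha\equiv1$. With its coefficients chosen independently of the reward, UniQ is a passive rule that resets.

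**The unconstrained problem.** The learner maximizes long-run utility per episode. A *flow* is a measure $\mu(z,b)\ge0$ satisfying

$$\sum_b\mu(z',b)=\sum_{z,b}\mu(z,b)\Pr(z'\mid z,b)\quad\text{for all }z',\qquad \langle\mu,\iota\rangle=1, \tag{2}$$

where $\langle\mu,f\rangle=\sum_{z,b}\mu(z,b)f(z,b)$. The optimal utility is $V(r)=\max_\mu\langle\mu,g_r\rangle$.

For a rule that resets, this is ordinary episodic planning. For finite-horizon or discounted environments with a carried context, it is the linear program of an average-reward MDP, up to scaling.

The $(s,a)$-marginal of a flow is the occupancy measure of a stationary policy in the original environment. This is the policy returned, and we write $J_r(\mu)$ and $J_c(\mu)$ for its totals. In particular, a flow has total mass at most $H$.

**Error.** We use two criteria.

- A rule is *$\varepsilon$-accurate* if, for every reward, every optimal flow satisfies $J_r\ge\mathrm{OPT}(r)-\varepsilon$ and $J_c\le\ell+\varepsilon\mathbf 1$.
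- A rule is *$\varepsilon$-calibrated* if there is a constant $\beta$ with $|V(r)-\beta-\mathrm{OPT}(r)|\le\varepsilon$ for every reward.

The first concerns the actor and the second concerns the critic. A rule has *error at most $\varepsilon$* if both hold.

## 3 ROLLOVER: Carrying the Cost Balance across Episodes

The context $u\in\mathbb R^m$ is a balance. Costs are added to it, and an allowance $\ell'$ is subtracted once per episode. A finite context set cannot record this balance exactly, so we charge for the expected amount that a move fails to record. Call this amount the *write-off*:

$$w(z,b)=u+\mathbb E[c(s,a)\mid z,b]-\ell'\iota(s)-\mathbb E[u'\mid z,b]. \tag{3}$$

For a target error $\varepsilon\in(0,H]$, both of our rules use

$$\alpha\equiv 1,\qquad p=\Lambda\max\{0,w_1,\dots,w_m\},\qquad \Lambda=\frac{4H}{\sigma},\qquad \ell'=\ell-4\omega\mathbf 1,\qquad \omega=\frac{\sigma\varepsilon}{12H}. \tag{4}$$

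For $R\ge0$ and $x\in\mathbb R^m$, define

$$\Pi_R(x)=(x-t\mathbf 1)_+,\qquad t=t_R(x)=\min\{t\ge0:\|(x-t\mathbf 1)_+\|_1\le Rm\}. \tag{5}$$

*Random rounding* to a grid sends each coordinate to one of its two nearest grid values, preserving its mean. Values already on the grid are unchanged. We write $\mathbb N=\{0,1,\dots\}$.

### 3.1 The Passive Rule

Fix an integer $k\ge1$. At every state, the contexts are the vectors $u\in\mathbb N^m$ with $\|u\|_1\le(k+1)m$. After action $a$, the next context is the random rounding of

$$\Pi_k\big(u+c(s,a)-\ell'\iota(s)\big)$$

to the integer grid.

For $m=1$ and $s\ne s_0$, the utility is $r$ when $u<k$ and $r-\Lambda c$ when $u=k$. These are UniQ's safe and boundary regimes. The essential change is that the balance persists between episodes.

### 3.2 The Active Rule

Fix integers $1\le k_0\le k$ and the spacing $h=H/k$. The context sets are

$$\{hn:n\in\mathbb N^m,\ \|n\|_1\le k_0m\}\ \text{ at }s_0,\qquad \{hn-H\mathbf 1:n\in\mathbb N^m,\ \|n\|_1\le2km\}\ \text{ elsewhere}.$$

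When $k_0=1$, we keep only the context $0$ at $s_0$.

The learner may choose any joint law of $(a,s',u')$ consistent with $P$, and pays the penalty (4). The penalty is convex and piecewise linear in this law. We take the finitely many vertices of its epigraph as the moves. Randomizing among them realizes every such law at its stated penalty.

A learner can use these moves to cancel the randomness of the environment, leaving only rounding noise of size $h$. Resetting the balance turns that noise into an error of order $h$. Carrying it in a range of width $R$ lets successive errors cancel and leaves order $h^2/R$. This is the source of the square root.

## 4 Main Results

We first show that passive rules that reset must fail (Proposition 1). We then show that ROLLOVER succeeds (Theorem 1) and that its size is optimal (Theorem 2). Appendices B and C contain the proofs.

### 4.1 Passive Rules That Reset

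**Proposition 1.** *There is an environment with three states, $m=1$, $H=2$, and $\sigma=1/2$ in which no passive rule that resets is $\varepsilon$-accurate for any $\varepsilon<1/6$.*

The number of contexts, the reward weights, and the penalties are unrestricted. The same conclusion holds if maximization is replaced by UniQ's exponentially weighted actor.

### 4.2 One Unconstrained Problem Suffices

**Theorem 1.** *Let $\varepsilon\in(0,H]$, and use either of the following rules.*

*(a) The active rule with $k_0k\ge12H^3/(\sigma\varepsilon)$. It has $K\le(9k)^m$ and $K_0\le(6k_0)^m$, with $K_0=1$ when $k_0=1$.*

*(b) The passive rule with $k\ge36H^3/(\sigma\varepsilon)$. It has $K_0=K\le(9k)^m$.*

*For every reward $r$, we have $\mathrm{OPT}(r)-\varepsilon\le V(r)\le\mathrm{OPT}(r)$. Moreover, every flow with utility at least $V(r)-\varepsilon/3$ satisfies*

$$J_c(\mu)\le\ell,\qquad J_r(\mu)\ge\mathrm{OPT}(r)-\varepsilon .$$

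Taking $k_0=k$ gives $O(H^3/(\sigma\varepsilon))^{m/2}$ contexts. The guarantee tolerates solver error and arbitrary tie-breaking. It needs no curvature or uniqueness assumption on the constrained optimum.

### 4.3 No Fixed Rule Does Better

**Theorem 2.** *For every $m\ge1$ and $\eta\in(0,1)$, there are an integer $T$ and an environment with $2T+1$ states, $H=2$, and $\sigma=1/2$ in which the following hold.*

*(a) Every $\eta$-calibrated rule satisfies*

$$K_0K\ \ge\ \tfrac1{64}\,(360\eta)^{-m}.$$

*(b) If the rule also has at most $2^T$ moves at each context of $s_0$, then*

$$K_0\ \ge\ \tfrac1{64}\,(360\eta)^{-m}.$$

*Both bounds apply to $\varepsilon$-accurate penalty rules whenever $\varepsilon\le1$ and $\varepsilon(4+\log(1/\varepsilon))\le\eta$.*

Part (b) includes all passive rules. It also shows that the square-root saving requires exponentially many moves. The active rule supplies them implicitly, as the vertices of a polyhedron with a short description.

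**Corollary 1 (Minimax error).** *Fix $H\ge2$ and $\sigma\in(0,1/2]$. For all $m$ and $1\le K_0\le K$, the worst case over environments of the least error attainable within these context limits is*

$$\Theta\big((K_0K)^{-1/m}\big)\ \text{ for general rules},\qquad \Theta\big(K_0^{-1/m}\big)\ \text{ for passive rules}.$$

*The constants depend only on $H$ and $\sigma$.*

Together with Proposition 1, this gives Table 1. The environment in Theorem 2 is large, but the exponent persists in small environments with a longer horizon.

**Corollary 2 (Small environments).** *For $\eta\in(0,1/2)$, there is an environment with $O(m^4\log^2(1/\eta))$ states and at most two actions per state in which every $\eta$-calibrated rule has $K_0K\ge\frac1{64}(1080m\eta)^{-m}$.*

For comparison, cutting-plane updates of the multipliers use no context, and their number of unconstrained solves is polynomial in $m$ and $\log(1/\varepsilon)$ (Gladin et al., 2023). Replacing those updates by a fixed rule costs $\frac m2\log_2(1/\varepsilon)\pm O(m)$ bits of context.

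## 5 ROLLOVER: Practical Algorithm

**Algorithm 1: Passive ROLLOVER**

1. Set $\Lambda,\ell'$ by (4) and $k$ by Theorem 1(b). Freeze the rule.
2. Pair each logged transition $(s,a,r,c,s')$ with contexts $u$.
3. For each pair, compute $x=u+c-\ell'\iota(s)$, the utility $r-\Lambda t_k(x)$, and a random rounding $u'$ of $\Pi_k(x)$.
4. Link terminal transitions to $(s_0,u')$, keeping the balance.
5. Solve the resulting unconstrained problem and return the policy of its $(s,a)$-marginal.

Steps 2 and 3 follow UniQ's resampling of cumulative costs. They are valid because the context update does not use $P$. The returned policy needs no context at deployment and is feasible in expectation in each episode.

The active rule also requires the one-step expectation in (3). Each of its Bellman backups is a linear program of size polynomial in $m$, $K$, and the size of the environment.

Our guarantees concern optimization under the true kernel. With finite data, estimation error must be controlled separately.

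## 6 Conclusion

A fixed rule can replace multiplier adaptation if it either carries its cost balance between episodes or lets the learner allocate that balance. Either feature alone requires $\Theta(1/\varepsilon)^m$ contexts. Together they require $\Theta(1/\varepsilon)^{m/2}$.

Two gaps remain when a rule is judged only by its policy. For penalty rules, our bounds on the error differ by a logarithmic factor. For uncalibrated rules with nonconstant reward weights, our only lower bound is Proposition 1.

## References

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. UniQ: Unified conditional flows for offline safe reinforcement learning. Submitted to ICLR, 2027.

R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5), 2002.

C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*, 2016.

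M. Calvo-Fullana, S. Paternain, L. Chamon, and A. Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. *IEEE Transactions on Automatic Control*, 2024.

N. Carrara et al. Budgeted reinforcement learning in continuous state space. *NeurIPS*, 2019.

E. Gladin et al. Algorithm for constrained Markov decision process with linear convergence. *AISTATS*, 2023.

C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

H. Jiang et al. Solving richly constrained reinforcement learning through state augmentation and reward penalties. arXiv:2301.11592, 2023.

H.-J. Kuo and N. Trudinger. Linear elliptic difference inequalities with random coefficients. *Mathematics of Computation*, 55, 1990.

J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.

M. Meyer and A. Pajor. On the Blaschke–Santaló inequality. *Archiv der Mathematik*, 55, 1990.

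M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*, 2022.

K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

## A Extended Related Work

**Budget allocation.** The active moves come from budgeted MDPs. The case $k_0=1$ of Theorem 1(a) recovers the known discretization exponent. McMahan (2025) also treats deterministic policies and other constraint types, which we do not. The new statements are that this exponent is optimal for rules that reset, and that carrying the balance improves it to the optimal value $m/2$.

**Persistent balances.** The passive balance is a finite virtual queue, and we analyze it with the usual quadratic drift method (Neely, 2010). Yu et al. (2026) use a counter with order $\varepsilon^{-3}$ values at average error about $\varepsilon$. Their aim is optimal online regret rather than a small context set. Calvo-Fullana et al. (2024) append multipliers to the state and update them during execution. Berry & Gallager (2002) prove a square-root trade-off between delay and power for a given strictly convex power cost. Our square root holds uniformly over rewards and comes from cancelling transition noise.

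**Lower bounds.** Hertrich & Stargalla (2026) prove size lower bounds for a related model of dynamic programming, on combinatorial problems. Lemma 4 below adapts the contact-set argument behind the discrete Alexandrov–Bakelman–Pucci maximum principle (Kuo & Trudinger, 1990).

## B Upper Bounds

Fix a reward $r$. Since $4\omega\le\sigma/2$, the tightened limit $\ell'$ has safety margin at least $\sigma/2$. Let $\pi$ be a stationary optimal policy for $\ell'$, with value $\mathrm{OPT}'$.

For $s\ne s_0$, let $C(s)\in[0,H]^m$ be the expected cost of $\pi$ from $s$ to the end of the episode. Set $C(s_0)=0$. Then

$$\mathbb E_\pi[c(s,a)+C(s')\mid s]=C(s)+J_c(\pi)\iota(s). \tag{6}$$

For $q=\Pi_R(x)$ and $t=t_R(x)$, definition (5) gives

$$x-q\le t\mathbf 1,\qquad x_j=q_j+t\ \text{ whenever } q_j>0,\qquad t\|q\|_1=tRm. \tag{7}$$

### B.1 A Flow with Small Penalty

**Lemma 1.** *Under either hypothesis of Theorem 1, there is a flow $\mu$ whose $(s,a)$-marginal is the occupancy measure of $\pi$ and for which $\langle\mu,p\rangle\le\Lambda\omega$.*

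*Proof.* In each case we define a Markov chain on augmented states that draws $a\sim\pi(\cdot\mid s)$. Let $\mu$ be the invariant measure of one recurrent class, normalized as in (2). Its marginal is the occupancy measure of $\pi$.

*Active rule.* Put $R=(k_0-1)h$. At $(s,u)$, set

$$x=u+C(s),\qquad q=\Pi_R(x),\qquad t=t_R(x).$$

After drawing $a$ and $s'$, let $u'$ be the random rounding of $q-C(s')$ to $h\mathbb Z^m$.

This is a valid context. If $s'=s_0$, then $u'/h\in\mathbb N^m$ has $\ell_1$ norm at most $(k_0-1)m+m$, and $u'=0$ when $k_0=1$. Otherwise $(u'+H\mathbf 1)/h\in\mathbb N^m$ has norm at most $(k_0+k)m\le2km$.

By (3), (6), and (7),

$$w=x-q+(J_c(\pi)-\ell')\iota(s)\le t\mathbf 1,$$

so $p\le\Lambda t$. The next value of $x$ is $x'=q+\zeta$, where the rounding error $\zeta$ has mean zero, $\|\zeta\|_\infty\le h$, and $\mathbb E\|\zeta\|_2^2\le mh^2/4$.

If $k_0=1$, then $q=0$. Hence $t\le h$ throughout the recurrent class, and $\langle\mu,t\rangle\le Hh$.

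If $k_0\ge2$, then (7) gives $\|x\|_2^2\ge\|q\|_2^2+2tRm$. Therefore

$$\mathbb E\big[\|x'\|_2^2\mid s,u\big]\le\|x\|_2^2-2tRm+mh^2/4.$$

Summing against the invariant measure, whose mass is at most $H$, yields

$$\langle\mu,t\rangle\le \frac{Hh^2}{8R}\le \frac{Hh}{k_0}.$$

In both cases $\langle\mu,t\rangle\le H^2/(k_0k)\le\omega$.

*Passive rule.* Set $x=u+c(s,a)-\ell'\iota(s)$, $q=\Pi_k(x)$, and $t=t_k(x)$. Then $w=x-q$ and $p=\Lambda t$. Define

$$y=u+C(s)-H\mathbf 1,\qquad \psi(y)=\|y_+\|_2^2,\qquad D=c(s,a)+C(s')-C(s)-J_c(\pi)\iota(s).$$

By (6), $D$ is a martingale difference. Its sum over an episode is the total cost minus $J_c(\pi)$. If $\tau$ is the episode length, then

$$\mathbb E\tau^2\le2\,\mathbb E\sum_{i=0}^{\tau-1}(\tau-i)\le2H^2.$$

Orthogonality of martingale differences therefore bounds the expected episode sum of $\|D\|_2^2$ by $2mH^2$.

The function $\psi$ is nondecreasing and satisfies $\psi(y+v)\le\psi(y)+2\langle y_+,v\rangle+\|v\|_2^2$. We split a transition into three steps.

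1. We have $x+C(s')-H\mathbf 1\le y+D$. Moving from $y$ to this point increases $\psi$ by at most $\mathbb E\|D\|_2^2$ in conditional expectation.
2. Replacing $x$ by $q$ decreases the $j$th term of $\psi$ by at least $2t(q_j-H)$. For $q_j>0$, this follows from convexity and $x_j=q_j+t$. For $q_j=0$, the new term is zero and the claimed bound is nonpositive. By (7), the total decrease is at least $2tm(k-H)$.
3. Rounding increases $\psi$ by at most $m/4$ in expectation.

Invariance gives $2m(k-H)\langle\mu,t\rangle\le 2mH^2+mH/4$. Since $k\ge2H$, we obtain $\langle\mu,t\rangle\le3H^2/k\le\omega$. ∎

### B.2 Proof of Theorem 1

The number of $n\in\mathbb N^m$ with $\|n\|_1\le jm$ is $\binom{(j+1)m}{m}\le(e(j+1))^m$. This gives the stated context counts.

Mixing an optimal policy for $\ell$ with the strictly feasible policy, with weight $4\omega/\sigma$ on the latter, shows that $\mathrm{OPT}'\ge\mathrm{OPT}(r)-\Lambda\omega$. Lemma 1 gives $V(r)\ge\mathrm{OPT}'-\Lambda\omega$.

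Now let $\mu$ be any flow and put $v=\max_j(J_{c_j}(\mu)-\ell'_j)_+$. The context terms in (3) cancel under (2), so $\langle\mu,w\rangle=J_c(\mu)-\ell'$. Hence $\langle\mu,p\rangle\ge\Lambda v$.

Mix the policy of $\mu$ with the strictly feasible policy, with weight $v/(v+\sigma/2)$ on the latter. The mixture satisfies the limit $\ell'$, so $J_r(\mu)\le\mathrm{OPT}'+2Hv/\sigma$. It follows that

$$\langle\mu,g_r\rangle\le\mathrm{OPT}'-\Lambda v/2. \tag{8}$$

Since $\Lambda\omega=\varepsilon/3$, the bounds on $V(r)$ follow.

Suppose the utility of $\mu$ is at least $V(r)-\varepsilon/3$. Then it is at least $\mathrm{OPT}'-2\Lambda\omega$. By (8), $v\le4\omega$, which means $J_c(\mu)\le\ell$. Finally, $p\ge0$ gives

$$J_r(\mu)\ge\langle\mu,g_r\rangle\ge\mathrm{OPT}(r)-3\Lambda\omega=\mathrm{OPT}(r)-\varepsilon.\qquad∎$$

## C Lower Bounds

### C.1 Proof of Proposition 1

The state $s_0$ has one action, with zero cost, and leads uniformly to state $1$ or $2$. Each has a safe action of cost $0$ and a risky action of cost $1$. Both actions end the episode. Set $\ell=1/2$. Let $r^i$ pay $1$ for the risky action at state $i$ and $0$ elsewhere, so $\mathrm{OPT}(r^i)=1/2$.

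Under a passive rule that resets, the law of the second augmented state is fixed, and both actions there lead to the same augmented start state. A flow is therefore optimal exactly when it maximizes immediate utility at each second augmented state it visits.

Let $x_i$ be the probability of the risky action at state $i$ in an optimal flow for $r^i$. Accuracy requires $x_i\ge1-2\varepsilon$. Under $r^1+r^2$, the utilities at state $i$ are the same as under $r^i$, so combining the two behaviors is optimal. Its cost is at least $1-2\varepsilon$ and must be at most $1/2+\varepsilon$. Thus $\varepsilon\ge1/6$.

The argument applies to any actor whose last action is drawn according to a fixed function of the context and its immediate utilities. ∎

### C.2 Accuracy Implies Calibration

**Lemma 2.** *For $\varepsilon\le H$, an $\varepsilon$-accurate penalty rule is $\eta$-calibrated with $\eta=\varepsilon\max\{H/\sigma,\ 1+\log(H/\varepsilon)\}$.*

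*Proof.* Fix $r$, and let $\mu_t$ be optimal for the reward $tr$. The function $t\mapsto V(tr)$ is convex and piecewise linear. Since $\alpha\equiv1$, its derivative is $J_r(\mu_t)$ wherever it exists. Hence

$$V(r)-V(0)=\int_0^1J_r(\mu_t)\,dt.$$

Accuracy for $tr$ gives $J_r(\mu_t)\ge\mathrm{OPT}(r)-\min\{H,\varepsilon/t\}$. Mixing with the strictly feasible policy gives $J_r(\mu_t)\le\mathrm{OPT}(r)+H\varepsilon/\sigma$. Integrate both bounds and take $\beta=V(0)$. ∎

### C.3 The Hard Environment

Fix an integer $n\ge1/\eta$, and let $G=\{0,1/n,\dots,1\}^m$. The integer $T$ is chosen in Appendix C.6.

The state $s_0$ has one action, with zero cost. It leads uniformly to one of $2T$ *branches* $(i,+)$ and $(i,-)$, for $1\le i\le T$. At a branch the learner chooses $a\in G$, incurs the cost vector $a$, and returns to $s_0$. Set $\ell=\frac12\mathbf 1$. Then $H=2$ and $\sigma=1/2$.

A *target* is a tuple $\theta=(\theta_1,\dots,\theta_T)\in G^T$. Write

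$$\theta_{(i,+)}=\theta_i,\qquad \theta_{(i,-)}=\mathbf 1-\theta_i,\qquad \theta_{s_0}=0.$$

The policy that plays $\theta_s$ at each branch $s$ has cost exactly $\ell$. It is optimal for each of the rewards

$$r^0=0,\qquad r^j=c_j\quad(1\le j\le m),\qquad r^\theta(s,a)=\mathbf 1\{s\ne s_0,\ a=\theta_s\}.$$

Their optimal values are $0$, $1/2$, and $1$, respectively.

Fix an $\eta$-calibrated rule. A flow induces a Markov chain on its support by choosing moves in proportion to $\mu(z,\cdot)$. Write $\mu(z)=\sum_b\mu(z,b)$.

### C.4 Every Calibrated Rule Tracks a Budget

**Lemma 3.** *There is a map $\varphi$ from augmented states to $\mathbb R^m$, independent of the target, with the following property. For every target $\theta$, some flow $\mu$ with an irreducible chain satisfies*

$$\sum_z\mu(z)\,\big\|\mathbb E[Y(z')\mid z]-Y(z)\big\|_1\le10m\eta,\qquad Y(s,u)=\varphi(s,u)-\theta_s. \tag{9}$$

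*Proof.* By linear programming duality for (2), each reward $r$ has a function $B_r$ such that

$$\Gamma_r(z,b):=B_r(z)+V(r)\iota(s)-g_r(z,b)-\mathbb E[B_r(z')\mid z,b]\ge0.$$

Every flow satisfies $\langle\mu,\Gamma_r\rangle=V(r)-\langle\mu,g_r\rangle$. Fix these functions for $r^0,\dots,r^m$, and put

$$\varphi_j=B_{r^j}-B_{r^0}.$$

Given $\theta$, choose an optimal flow $\mu$ for

$$\bar r=\frac13\Big(r^0+r^\theta+\frac1m\sum_{j=1}^m r^j\Big).$$

A flow is a convex combination of the flows on its recurrent classes, so we may take its chain to be irreducible.

For $i\in\{0,1,\dots,m,\theta\}$, let $\Delta_i=V(r^i)-\langle\mu,g_{r^i}\rangle\ge0$. Utility is affine in the reward. The function $\mathrm{OPT}$ is affine on the convex hull of these rewards, because they share an optimal policy. Calibration therefore gives

$$\Delta_0+\Delta_\theta+\frac1m\sum_{j=1}^m\Delta_j\le6\eta. \tag{10}$$

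The mean of $\theta_{s'}$ over the branches is $\frac12\mathbf 1$. Subtracting the definitions of $\Gamma_{r^0}$ and $\Gamma_{r^j}$ thus yields

$$\mathbb E[Y_j(z')\mid z,b]-Y_j(z)=\Gamma_{r^0}(z,b)-\Gamma_{r^j}(z,b)+
\begin{cases}
V(r^j)-V(r^0)-\tfrac12,& s=s_0,\\
\theta_{s,j}-\alpha\,\mathbb E[c_j\mid z,b],& s\ne s_0.
\end{cases}$$

The first case has absolute value at most $2\eta$. In the second case,

$$|\theta_{s,j}-\alpha c_j(s,a)|\le1-\alpha r^\theta(s,a).$$

The branches have total flow mass one. Summing the last bound over them gives

$$1-\langle\mu,g_{r^\theta}-g_{r^0}\rangle=1-V(r^\theta)+V(r^0)+\Delta_\theta-\Delta_0\le2\eta+\Delta_\theta.$$

Coordinate $j$ therefore contributes at most $\Delta_0+\Delta_j+\Delta_\theta+4\eta$ to (9). Sum over $j$ and apply (10). ∎

Thus $\varphi$ acts as a remaining budget, and its excess $Y$ over the target's remaining cost is nearly a martingale.

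### C.5 A Start Context with Small Fluctuations

We use the Blaschke–Santaló inequality in the following form (see Meyer & Pajor, 1990). If a convex body $\Omega\subset\mathbb R^m$ has centroid $0$, and $\Omega^\circ=\{v:\langle\xi,v\rangle\le1\text{ for all }\xi\in\Omega\}$, then

$$\mathrm{vol}(\Omega)\,\mathrm{vol}(\Omega^\circ)\le\mathrm{vol}(\mathbb B^m)^2\le(2\pi e/m)^m, \tag{11}$$

where $\mathbb B^m$ is the Euclidean unit ball.

**Lemma 4.** *For the chain in Lemma 3, there are an augmented start state $z_*$, a move $b_*$ at $z_*$, and a convex, positively homogeneous function $N:\mathbb R^m\to[0,\infty)$ such that*

$$N(v)\le2\|v\|_1,\qquad \mathrm{vol}\{N\le1\}\le K_0\Big(\frac{\pi e}{m}\Big)^m,\qquad \mathbb E\big[N(Y(z')-Y(z_*))\mid z_*,b_*\big]\le10m\eta.$$

*Proof.* We work on the support of the chain. Put $\delta(z)=\|\mathbb E[Y(z')\mid z]-Y(z)\|_1$ and $\bar\delta=\sum_z\mu(z)\delta(z)\le10m\eta$.

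The function $\delta-\bar\delta\iota$ has $\mu$-sum zero. By irreducibility, the Poisson equation

$$\mathbb E[f(z')\mid z]-f(z)=\delta(z)-\bar\delta\iota(s)$$

has a solution $f$. For $\xi\in[-1,1]^m$, define $F_\xi=f+\langle\xi,Y\rangle$. Then

$$\mathbb E[F_\xi(z')\mid z]-F_\xi(z)\ge-\bar\delta\iota(s). \tag{12}$$

At a branch, (12) bounds $F_\xi(z)$ by an average of its values at start states. Hence $F_\xi$ attains its maximum at a start state.

For each start state, the vectors $\xi$ for which it is a maximizer form a convex polytope. At most $K_0$ such polytopes cover $[-1,1]^m$. One of them, $\Omega$, has volume at least $2^m/K_0$. Let $z_*$ be its start state and $\bar\xi$ its centroid, and define

$$N(v)=\max_{\xi\in\Omega}\langle\xi-\bar\xi,v\rangle.$$

Then $0\le N(v)\le2\|v\|_1$. Also $\{N\le1\}=(\Omega-\bar\xi)^\circ$, so (11) gives the volume bound.

For every $z$ and every $\xi\in\Omega$, we have $F_\xi(z)\le F_\xi(z_*)$. Rearranging and maximizing over $\xi$ gives

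$$N(Y(z)-Y(z_*))\le F_{\bar\xi}(z_*)-F_{\bar\xi}(z).$$

By (12), the right side has mean at most $\bar\delta$ over one step from $z_*$. Some move used at $z_*$ has conditional mean at most $\bar\delta$. Take it as $b_*$. ∎

### C.6 Proof of Theorem 2

Put $L=K$ for part (a) and $L=1$ for part (b). Suppose, for a contradiction, that

$$LK_0(360\eta)^m\le1/64. \tag{13}$$

*Step 1: every target is close to a fixed collection of lists.* Fix $\theta$ and apply Lemma 4. The branches $(i,+)$ have total probability $1/2$. By Markov's inequality, at least $T/2$ indices $i$ satisfy

$$\mathbb E\big[N(\varphi(z')-\varphi(z_*)-\theta_i)\mid z_*,b_*,\ s'=(i,+)\big]\le40m\eta. \tag{14}$$

Define a label $\lambda$ and lists $W_i(\lambda)\subset\mathbb R^m$ as follows.

- In part (a), let $\lambda=z_*$. The list $W_i(\lambda)$ contains $\varphi(z)-\varphi(z_*)$ for every augmented state $z$ at $(i,+)$.
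- In part (b), let $\lambda=(z_*,b_*)$. The list contains the single vector $\mathbb E[\varphi(z')-\varphi(z_*)\mid z_*,b_*,s'=(i,+)]$.

There are at most $K_02^T$ labels, and each list has at most $L$ elements. For a given label, the lists do not depend on $\theta$.

Whenever (14) holds, some $x\in W_i(\lambda)$ satisfies $N(x-\theta_i)\le40m\eta$. In part (a), a minimum is at most a mean. In part (b), this is Jensen's inequality.

*Step 2: discretization.* Round every list element to a nearest point of $\mathbb L=n^{-1}\mathbb Z^m$, and call the resulting lists $\widehat W_i(\lambda)$. Rounding moves a vector by at most $m\eta/2$ in $\ell_1$ norm. Since $N$ is subadditive, at least $T/2$ indices satisfy

$$\theta_i\in\widehat W_i(\lambda)-E,\qquad E=\{v\in\mathbb L:N(v)\le41m\eta\}. \tag{15}$$

The cubes of side $1/n$ centered at the points of $E$ have disjoint interiors and lie in $Q=\{N\le42m\eta\}$. Since $42\pi e<360$, Lemma 4 gives

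$$|E|\le n^m\,\mathrm{vol}(Q),\qquad \mathrm{vol}(Q)\le K_0(360\eta)^m\le1. \tag{16}$$

The convex set $Q$ contains $[-21\eta,21\eta]^m$. For $v\in Q$ and a coordinate $j$, it therefore contains a cone of height $|v_j|$ over an $(m-1)$-dimensional cube of side $42\eta$. Comparing volumes gives

$$\|v\|_\infty\le\rho:=m(42\eta)^{1-m}.$$

Thus $E$ is one of at most $M=2^{(2n\rho+1)^m}$ sets. The number $M$ does not depend on $T$, the rule, or the target.

*Step 3: a random target contradicts Step 2.* Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $G$. Fix a label and one of the possible sets $E$ with $|E|\le n^mK_0(360\eta)^m$. The events in (15) are independent over $i$. By (13), each has probability at most $L|E|/|G|\le1/64$.

The probability that at least $T/2$ of them occur is at most $2^T64^{-T/2}=4^{-T}$. A union bound over labels and sets gives total probability at most

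$$K_0\,2^T\,M\,4^{-T}\le(360\eta)^{-m}M\,2^{-T}.$$

Choose $T$, depending only on $m,\eta,n$, so that this is below one. Some target then fails the conclusion of Step 2, which holds for every target. This contradicts (13) and proves (a) and (b).

The last assertion of the theorem follows from Lemma 2 with $H=2$ and $\sigma=1/2$. ∎

### C.7 Proof of Corollary 1

For the lower bounds, apply Theorem 2 with any $\eta$ below $(K_0K)^{-1/m}/(64\cdot360)$, or below $K_0^{-1/m}/(64\cdot360)$ in the passive case.

For the general upper bound, set

$$k=\lfloor K^{1/m}/9\rfloor,\qquad k_0=\max\{1,\lfloor K_0^{1/m}/9\rfloor\}.$$

If $k\ge1$, the active rule respects both context limits and $k_0k\ge(K_0K)^{1/m}/324$. Apply Theorem 1(a) with $\varepsilon=12H^3/(\sigma k_0k)$. For passive rules, take $k=\lfloor K_0^{1/m}/9\rfloor$ and apply Theorem 1(b) with $\varepsilon=36H^3/(\sigma k)$.

If $k=0$ or the resulting $\varepsilon$ exceeds $H$, the claimed rate is bounded below by a constant depending only on $H$ and $\sigma$. In that case, use the passive rule with one context and utility $r$, whose error is at most $H$. ∎

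### C.8 Proof of Corollary 2

Take $n=2^d-1$, with $d$ the least integer for which $n\ge1/\eta$. Replace each branch by a path of $md$ states indexed by $(j,l)$, where $1\le j\le m$ and $0\le l<d$. Both actions at $(j,l)$ advance along the path. Action $0$ is free, and action $1$ costs $2^l/n$ in coordinate $j$.

On each path, the target policy plays the binary digits of $n$ times that branch's target vector. Let $r^\theta$ pay $2^l/(nm)$ for the correct digit at $(j,l)$, so its optimal value is again $1$. At a path state $s$, let $\theta_s$ be the cost that the target policy has yet to incur.

In Lemma 3, the branch term at $(j,l)$ now affects only coordinate $j$. Its absolute value is at most the expectation of $(2^l/n)(1-\alpha\mathbf 1\{\text{correct digit}\})$. Summing over all path states gives $m(1-\langle\mu,g_{r^\theta}-g_{r^0}\rangle)$, as before.

In Lemma 4, applying (12) backward along each path again places the maximum at a start state. Both lemmas therefore hold unchanged.

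Assume $K_0K(1080m\eta)^m\le1/64$, and follow Steps 1 and 2 of Appendix C.6, using the first state of each path. The set $E$ contains the standard basis vectors divided by $n$, so it spans $\mathbb R^m$. Choose $v_1,\dots,v_m\in E$ maximizing $D=|\det(v_1,\dots,v_m)|$. By Cramer's rule,

$$E\subseteq E':=\mathbb L\cap\Big\{\sum_jt_jv_j:|t_j|\le1\Big\}.$$

The simplex with vertices $0,v_1,\dots,v_m$ lies in $Q$, so $D\le m!\,\mathrm{vol}(Q)$. The set $E'$ is covered by $3^m$ half-open fundamental cells of the lattice generated by the $v_j$. Each cell contains $n^mD$ points of $\mathbb L$. By (16),

$$|E'|\le n^mK_0(1080m\eta)^m.$$

There are at most $(2n\rho+1)^{m^2}$ choices of $E'$. Step 3, with $E'$ in place of $E$, now gives a contradiction for some $T=O(m^3\log(1/\eta))$. The environment has $2Tmd+1=O(m^4\log^2(1/\eta))$ states. ∎
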